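# Finding Optimal (s, S) Policies in O(N log N) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary single item inventory model with integer demands, backlogging, a fixed order cost, and a quasiconvex one-period cost with a known minimizer. The algorithm of Zheng and Federgruen finds an optimal $(s,S)$ policy in a number of operations that is quadratic in the width $\Delta_1$ of its search range. We give a deterministic algorithm that needs $O(N\log N)$ exact arithmetic operations, where $N\le\Delta_1$ is the number of inventory positions whose one-period cost is below the optimal average cost. If demands are at most $d$, then $O(N\log(d+1))$ operations suffice. We also show that three tasks have the same order of complexity: finding an optimal policy with its cost, evaluating one policy with $S-s=N$, and multiplying two polynomials of length $N$. This equivalence concerns regularly growing bounds on the expected operation count of programs that may depend on the problem size. It also holds for deterministic programs when the bound is at least $N$ times a fixed iterated logarithm of $N$.

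---

An $(s,S)$ policy raises the inventory position to $S$ whenever it is at or below $s$. Such policies are optimal in the standard single item model with a fixed order cost (Veinott 1966). Their average cost $c(s,S)$ may have many local minima, so the best one cannot be found by local search. This paper determines the arithmetic complexity of computing an optimal policy and its cost, in terms of the complexity of polynomial multiplication.

Early exact methods enumerate a large part of a rectangle of policies (Veinott and Wagner 1965, Archibald and Silver 1978) or adapt policy iteration (Federgruen and Zipkin 1984). Zheng and Federgruen (1991) reduce the search to one monotone path. Their Theorem 1 bounds the work by about $2\Delta_1^2$ operations, which is at most 2.4 times the work of evaluating one policy with $S-s=\Delta_1$ by the renewal recursion. Feng and Xiao (2000) reorganize the search around a trial value of the average cost and report a constant factor saving in experiments. For unit demands, Federgruen and Zheng (1992) give a linear algorithm. To our knowledge, no subquadratic bound has been published for general demands.

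The factor 2.4 refers to one particular evaluation method, and a faster one exists: with the fast Fourier transform (FFT), a policy can be evaluated in nearly linear time. This leaves open whether optimization remains comparable to evaluation when the latter is done as efficiently as possible. Bisection on the reorder level, with one FFT product per step, loses a logarithmic factor.

We show that this loss is avoidable. Let $\mu(n)$ be a regularly growing bound on the cost of multiplying polynomials of length $n$.

- Our deterministic algorithm takes $O(\mu(N))$ operations whenever $\mu(n)/n$ is at least a fixed iterated logarithm of $n$. With the FFT this is $O(N\log N)$. With the recent exact Fourier algorithm of OpenAI (2026), in the arithmetic model of that paper, it is $o(N\log N)$.
- A randomized variant, which is always correct, takes $O(\mu(N))$ expected operations without the condition on $\mu(n)/n$.
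- Conversely, any program that evaluates a policy, or that computes the optimal cost, yields a multiplication program of the same order of complexity.

Optimization therefore stays within a constant factor of *every* evaluation method, in the sense made precise in Theorem 2.

The algorithm tests whole blocks of order-up-to levels against one reorder level. Suppose the optimal reorder level has been confined to a window of length $w$. A block of $w$ order-up-to levels can then be tested with one product of length $w$. If there are $r$ blocks, $O(r)$ tests shrink the window by a factor $2^r$. Bisection gains a factor of two for the same work.

Section 1 sets up the model. Section 2 derives the properties of the cost function and the block tests. Section 3 presents the algorithm and counts its operations. Section 4 proves the equivalence with evaluation, and Section 5 treats continuous review and discounting. The Appendix compares the method with earlier ones.

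## 1. NOTATION AND PRELIMINARIES

One-period demands are independent copies of a nonnegative integer random variable $D$. Let

- $p_j=\Pr\{D=j\}$, with $p_0<1$, and $P(z)=\sum_jp_jz^j$;
- $K>0$ be the fixed order cost;
- $G(y)$ be the expected one-period cost at the integer inventory position $y$.

Our assumptions are those of Zheng and Federgruen (1991, Theorem 1). The function $-G$ is unimodal, and a minimizer of $G$ is known. We translate this minimizer to $0$, so that $G$ is nonincreasing for $y\le0$ and nondecreasing for $y\ge0$. Both limits $\lim_{y\to\pm\infty}G(y)$ exceed $G(0)+K$. Intervals of positions or indices always consist of integers.

Define $m(j)$ by $\sum_jm(j)z^j=1/(1-P(z))$, that is,

$$m(j)=\mathbf 1\{j=0\}+\sum_{l=0}^jp_l\,m(j-l).\tag{1}$$

Then $m(0)>0$ and $m(j)\ge0$. Put $M(q)=\sum_{j<q}m(j)$. For $s<S$, the long-run average cost is (Veinott and Wagner 1965)

$$c(s,S)=\frac{k(s,S)}{M(S-s)},\qquad k(s,S)=K+\sum_{y=s+1}^Sm(S-y)G(y).\tag{2}$$

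Let

$$c^*=\inf_{s<S}c(s,S),\qquad I(\lambda)=\{y:G(y)<\lambda\},\qquad N=|I(c^*)|.$$

The algorithm is not given $N$.

An *operation* is an exact arithmetic operation or comparison on real numbers, or an operation on an array index. Real data are never rounded to integers. Reading a value $G(y)$ or $p_j$ counts as one operation, and so does a coin flip in a randomized algorithm. Complex numbers are pairs of reals, and roots of unity are available as constants.

Logarithms are to base 2. We write $\log^{(\kappa)}$ for the $\kappa$-fold iterate, and $\log^*n$ for the least $\kappa\ge1$ with $\log^{(\kappa)}n\le1$.

Call a function $f$ *regular* if $f(n)/n$ is nondecreasing and at least 1, and $f(2n)=O(f(n))$. Throughout, $\mu$ is a known regular function such that two polynomials with $n$ coefficients can be multiplied deterministically in $\mu(n)$ operations. The FFT gives $\mu(n)=O(n\log 2n)$. Regularity implies

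$$r\,\mu(w)\le\mu(rw)\qquad(r\ge1).\tag{3}$$

Each of the following standard tasks takes $O(\mu(n))$ operations; see von zur Gathen and Gerhard (2013, Chapters 8 and 9) and, for the last one, Bluestein (1970).

- **(F1)** Multiplying polynomials with $O(n)$ coefficients. In particular, computing the $n$ sums $\sum_{j<n}a_{i+j}b_j$, $0\le i<n$.
- **(F2)** Computing $O(n)$ coefficients of the reciprocal of a power series, or the remainder of a polynomial of degree below $2n$ modulo one of degree $n$.
- **(F3)** Computing a discrete Fourier transform of length $4n$, or its inverse.

## 2. PROPERTIES OF THE COST FUNCTION AND BLOCK TESTS

Lemmas 1 and 2 recast the optimality conditions and bounds of Zheng and Federgruen (1991, Section 2) in the form that we need. We include short proofs.

**Lemma 1.** *Let $\lambda>G(0)$, and suppose that $I(\lambda)=(a,b]$ is finite, so that $a<0\le b$. If some policy has cost at most $\lambda$, then $c(a,S)\le\lambda$ for some $S\in[0,b]$.*

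**Proof.** Let $g(y)=G(y)-\lambda$ for $y>a$, and $g(y)=0$ for $y\le a$. Put

$$V(S)=\sum_{j\ge0}m(j)g(S-j),\qquad v=\min_{0\le S\le b}V(S)<0.$$

For $S>a$, (2) gives $K+V(S)=M(S-a)\,[c(a,S)-\lambda]$. It therefore suffices to prove that $K+v\le0$.

We first show that $V(S)\ge v$ for all $S$. For $S<0$ we have $V(S)\ge V(0)$, because $g$ is nonincreasing on $y\le0$. For $S>b$ we have $g(S)\ge0$, so (1) and induction on $S$ give

$$(1-p_0)V(S)=g(S)+\sum_{l\ge1}p_lV(S-l)\ \ge\ v\sum_{l\ge1}p_l\ \ge\ (1-p_0)v.$$

Now let $c(s,S)\le\lambda$, that is,

$$K+\sum_{y=s+1}^Sm(S-y)\,[G(y)-\lambda]\le0.\tag{4}$$

Some term of the sum is negative, so $s<b$. It follows that $[G(y)-\lambda]\mathbf 1\{y>s\}\ge g(y)$ for all $y$. Indeed, for $y\le a$ the left side is nonnegative, for $a<y\le s$ the right side is negative, and otherwise the two sides agree. Thus (4) yields $0\ge K+V(S)\ge K+v$. ∎

**Corollary 1.** *The infimum $c^*$ is attained, and $1\le N<\infty$. Let*

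$$s^*=\max\{y<0:G(y)\ge c^*\}.$$

*Then $c(s^*,S^*)=c^*$ for some $S^*\ge0$ in $I(c^*)$.*

**Proof.** Every policy costs more than $G(0)$. Let $\lambda_0=c(-1,0)=G(0)+(1-p_0)K$. The set $I(\lambda_0)$ is finite. By Lemma 1, a policy of cost $\lambda\le\lambda_0$ is matched or beaten by a policy $(a,S)$ with $a+1$ and $S$ in $I(\lambda_0)$. There are finitely many such policies, so $c^*$ is attained and $G(0)<c^*\le\lambda_0$. Now apply Lemma 1 with $\lambda=c^*$. ∎

A *block* is a finite interval $B$ of nonnegative order-up-to levels. We say that $B$ *passes at* $s<0$ if

$$c(s,S)\le G(s)\quad\text{for some }S\in B.$$

Let $\sigma(B)$ be the largest $s<0$ at which $B$ passes, or $-\infty$ if there is none. If $B$ is divided into smaller blocks, then $\sigma(B)$ is the maximum of their $\sigma$-values.

Call a power of two $n$ a *radius* if $\min\{G(-n),G(n)\}\ge c^*$, or equivalently, if $I(c^*)\subseteq(-n,n)$. Every power of two $n\ge N$ is a radius, so the smallest radius is less than $2N$.

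**Lemma 2.**

a. *A block $B$ passes at $s<0$ if and only if $s\le\sigma(B)$.*

b. *If $n$ is a radius, then $\sigma([0,n))=s^*\ge-n$ and $c^*=\min_{0\le S<n}c(s^*,S)$.*

c. *Let $n$ be a power of two, $\lambda=\min\{G(-n),G(n)\}$, and $a=\max\{y<0:G(y)\ge\lambda\}\ge-n$. Then $n$ is a radius if and only if $\min_{0\le S<n}c(a,S)\le\lambda$.*

**Proof.** a. By (2),

$$c(s-1,S)=\frac{k(s,S)+m(S-s)G(s)}{M(S-s)+m(S-s)}.$$

Hence $c(s,S)\le G(s)$ implies $c(s-1,S)\le G(s)\le G(s-1)$.

b. If a block passes at $s$, then $G(s)\ge c^*$, so $s\le s^*$. Since $I(c^*)\subseteq(-n,n)$, we have $s^*\ge-n$, and the level $S^*$ of Corollary 1 lies in $[0,n)$. It satisfies $c(s^*,S^*)=c^*\le G(s^*)$.

c. If the minimum is at most $\lambda$, then $c^*\le\lambda$. Conversely, if $c^*\le\lambda$, then $\lambda>G(0)$ and $I(\lambda)\subseteq(-n,n)$, and Lemma 1 applies. ∎

It remains to find $\sigma([0,n))$ quickly. Write $k(s,B)$ for the vector $(k(s,S))_{S\in B}$. Given this vector and the values of $M$, testing whether $B$ passes at $s$ takes $O(|B|)$ operations. The next two lemmas supply the vector. The first applies when it is already known at a nearby reorder level.

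**Lemma 3.** *Suppose that $m(0),\dots,m(2n-1)$ are known. Let $B\subseteq[0,n)$ be a block of length $w$, and let $-n\le s<s'<0$ with $s'-s\le w$. Then either of $k(s,B)$ and $k(s',B)$ can be computed from the other in $O(\mu(w))$ operations.*

**Proof.** If $B=[S_0,S_0+w)$, then

$$k(s,S_0+i)-k(s',S_0+i)=\sum_{j=0}^{s'-s-1}m(S_0-s'+i+j)\,G(s'-j).$$

Apply (F1). ∎

The second lemma builds a *table* that serves all reorder levels. Part a reuses the transforms of blocks, a device familiar from relaxed multiplication of power series (van der Hoeven 2007). Part b uses the remainder method for linear recurrences (Fiduccia 1985).

**Lemma 4.** *Let $n=rw$ and $B_u=[uw,(u+1)w)$ for $0\le u<r$. Call the computation of $k(s,B_u)$, for given $u$ and $s\in[-n,0)$, a lookup.*

a. *After $O(\mu(n))$ preparatory operations, each lookup takes $O(\mu(w)+n)$ operations.*

b. *If $p_j=0$ for all $j>w$, then after $O(r\mu(w))$ preparatory operations, each lookup takes $O(\mu(w))$ operations.*

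*In both cases the preparation also yields $m(j)$ and $M(j)$ for all $j<2n$.*

**Proof.** By Lemma 3 it suffices to treat $s=-1-tw$ with $0\le t<r$. For $0\le i<w$,

$$k(-1-tw,\,uw+i)=k(-1,\,uw+i)+\sum_{v<t}\sum_{j<w}m\big((u+v)w+i+j+1\big)\,G(-1-vw-j).\tag{5}$$

Moreover, for $S\ge0$ the number $W(S)=k(-1,S)-K$ is the coefficient of $z^S$ in

$$\frac{\sum_{y\ge0}G(y)z^y}{1-P(z)}.\tag{6}$$

a. Compute the required values of $m$ and $M$, and $W(0),\dots,W(n-1)$, by (F1) and (F2). For $0\le e\le2r-2$ and $0\le v<r$, define

$$A_e(z)=\sum_{l=0}^{2w-2}m(ew+l+1)z^l,\qquad C_v(z)=\sum_{j<w}G(-1-vw-j)z^{w-1-j}.$$

Store the Fourier transforms of length $4w$ of these polynomials. By (F3) and (3), this takes $O(\mu(n))$ operations.

The double sum in (5) is the coefficient of $z^{w-1+i}$ in $\sum_{v<t}A_{u+v}C_v$, a polynomial of degree below $4w$. Its transform is obtained from the stored ones in $O(tw)=O(n)$ operations. One inverse transform completes the lookup.

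b. The polynomial $\chi(x)=x^w-\sum_{l=0}^wp_lx^{w-l}$ has degree $w$, since $p_0<1$. Define a linear functional on polynomials by $\Lambda(x^j)=m(j)$. By (1), $\Lambda(x^j\chi)=0$ for all $j\ge0$, so $\Lambda(F)$ depends only on $F\bmod\chi$.

Compute $m(0),\dots,m(2w-2)$ by (F2). Given $F\bmod\chi=\sum_{j<w}R_jx^j$, the $w$ numbers

$$\Lambda(x^iF)=\sum_{j<w}m(i+j)R_j,\qquad0\le i<w,\tag{7}$$

then cost $O(\mu(w))$ operations. Next compute, successively in $u<2r$ and $t<r$,

$$X_u=x^{uw}\bmod\chi,\qquad \Gamma_t=\Big(\sum_{v<t}X_v\sum_{j<w}G(-1-vw-j)\,x^{j+1}\Big)\bmod\chi.$$

Each costs $O(\mu(w))$ operations. Applying (7) to the $X_u$ gives $m(j)$ for all $j<2n$, and summation gives $M$. The double sum in (5) equals $\Lambda(x^iX_u\Gamma_t)$. It is obtained for all $i<w$ by one product, one remainder and one use of (7).

Finally, we compute $W$ block by block. Put $W(S)=0$ for $S<0$. By (6), for $S\in B_u$,

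$$W(S)-\sum_{l\le S-uw}p_lW(S-l)=G(S)+\sum_{S-uw<l\le w}p_lW(S-l).$$

The right sides involve $W$ only on the preceding block, and they cost one product of length $O(w)$. Multiplying them by $1/(1-P(z))$ modulo $z^w$ gives $W$ on $B_u$. The total is $O(r\mu(w))$. ∎

Our last lemma decides which tests to perform. Gao, Guibas, Kirkpatrick, Laaser and Saxe (1993) show that the maximum of $r$ numbers from a universe of size $2^h$ can be found with $O(r+h)$ yes-or-no questions about individual numbers. We need a version with threshold questions and linear bookkeeping, and prove it for completeness.

**Lemma 5.** *Let $x_0,\dots,x_{r-1}\in\mathbb Z\cup\{-\infty\}$ be unknown, with maximum $x^*\in[0,2^h)$. Then $x^*$ can be found with at most $4(r+h)$ questions of the form "is $x_u\ge t$?", where $0<t<2^h$, and $O(r+h)$ other operations.*

**Proof.** We keep an interval $J$ that contains $x^*$, and a set $A$ of indices that contains every maximizer. Initially $J=[0,2^h)$ and $A=[0,r)$. We repeat the following *sweep* until $J$ is a single point.

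A sweep uses an initially empty stack of pairs (index, interval). The *current interval* $[\xi,\eta)$ is the interval on top of the stack, or $J$ if the stack is empty. Let Clear$(u)$ denote the following step: while the stack is nonempty and $x_u\ge\eta$, pop the stack. (If $\eta=2^h$, the answer is known without asking.)

1. For each $u\in A$, perform Clear$(u)$ and then push $(u,J')$. Here $J'$ is the upper half of the current interval if $x_u\ge(\xi+\eta)/2$, and the lower half otherwise. If the current interval is a single point, $J'$ is that point.
2. For each $u\in A$, perform Clear$(u)$ again.
3. Replace $J$ by the current interval, and $A$ by the set of indices on the stack.

Right after Clear$(u)$ we have $x_u<\eta$; for an empty stack this follows from $x^*\in J$. By induction, every pair $(u,[\xi,\eta))$ on the stack satisfies

$$\xi\le x^*\quad\text{and}\quad x_u<\eta.$$

Such a pair is popped only when $\eta\le x^*$, so a maximizer is never popped. The intervals on the stack are nested, and hence the right end of the current interval cannot decrease during part 2. At the end of part 2, therefore, $x_u<\eta$ for all $u\in A$, and the current interval contains $x^*$. Thus part 3 preserves the properties of $J$ and $A$.

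In one sweep, the calls to Clear receive at most $2|A|$ negative answers and at most $|A|$ positive ones. The pushes need at most $|A|$ further questions. The sweep thus asks at most $4|A|$ questions and uses $O(|A|)$ other operations.

If $a$ indices remain after a sweep, then $a\ge1$, and either $J$ has become a point or its length has been divided by $2^a$. So the sizes of $A$ at the start of the second and later sweeps add up to at most $h$. The first sweep has $|A|=r$. ∎

## 3. THE ALGORITHM AND ITS COMPLEXITY

The algorithm maintains a window $[\ell,\ell+w)$ for $s^*$. The blocks $B_u=[uw,(u+1)w)$, $0\le u<r=n/w$, always refer to the current value of $w$.

**Algorithm**

*Step 0 (radius).* For $n=1,2,4,\dots$, let $r$ be the largest power of two not exceeding $\min\{n,\mu(n)/n\}$, and let $w=n/r$. Build the table of Lemma 4a, and apply the test of Lemma 2c by means of $r$ lookups. Stop at the first radius $n$.

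*Step 1 (first window).* Use Lemma 5, with $h=\log r$, to find the maximum $x^*$ of

$$x_u=\lfloor(\sigma(B_u)+n)/w\rfloor,\qquad0\le u<r.$$

Answer "is $x_u\ge t$?" by testing, with one lookup, whether $B_u$ passes at $-n+tw$. Set $\ell:=-n+x^*w$, and compute $k(\ell,[0,n))$ by $r$ lookups.

*Step 2 (refinement).* While $w>1$, perform the following round.

- Set $r:=n/w$, $h:=\min\{r,\log w\}$ and $w':=w/2^h$.
- Use Lemma 5 to find the maximum $x^*$ of $x_u=\lfloor(\sigma(B_u)-\ell)/w'\rfloor$, $0\le u<r$. Answer "is $x_u\ge t$?" by testing whether $B_u$ passes at $\ell+tw'$. Obtain the required vector from $k(\ell,B_u)$ by Lemma 3.
- Compute $k(\ell+x^*w',B_u)$ for all $u$ by Lemma 3. Set $\ell:=\ell+x^*w'$ and $w:=w'$.

*Step 3.* Find $S\in[0,n)$ that minimizes $k(\ell,S)/M(S-\ell)$. Return the policy $(\ell,S)$ and its cost.

To verify correctness, we show that after Step 1 and after every round,

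$$s^*\in[\ell,\ell+w)\subseteq[-n,0),\quad\text{and } k(\ell,[0,n))\text{ is known.}\tag{8}$$

By Lemma 2a, the tests answer the questions correctly. By Lemma 2b, $\max_u\sigma(B_u)=s^*\in[-n,0)$. Hence in Step 1, $x^*=\lfloor(s^*+n)/w\rfloor\in[0,r)$. In a round that starts with (8), $x^*=\lfloor(s^*-\ell)/w'\rfloor\in[0,2^h)$. In both cases Lemma 5 applies and the update yields (8). When $w=1$ we have $\ell=s^*$, and Step 3 returns an optimal policy by Lemma 2b.

### Complexity of the Algorithm

The choice of $r$ in Step 0 ensures that $rn\le\mu(n)$. By Lemma 4a and (3), the table and any $O(r)$ lookups together cost

$$O\big(\mu(n)+r\mu(w)+rn\big)=O(\mu(n))$$

operations. This bounds Step 1 and each trial in Step 0. By (3), the trials add up to $O(\mu(n))$ for the final $n$, which is less than $2N$.

A round of Step 2 has $h\le r$, so it uses Lemma 3 at most $4(r+h)+r\le9r$ times. It costs $O(r\mu(w))=O(\mu(n))$ operations. Step 3 costs $O(n)$.

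It remains to count the rounds. Let $r_0,r_1,\dots$ be their values of $r$. If there is a round at all, then $r_0<n$, and hence $2r_0>\mu(n)/n$. A round with $r_i\ge\log n$ is the last one, and any round that is not the last gives

$$r_{i+1}=r_i\,2^{r_i}.$$

Suppose that $\mu(n)/n\ge\log^{(\kappa)}n$ for some $\kappa\ge1$. As long as the rounds continue, $r_1\ge2r_0\ge\log^{(\kappa)}n$, then $r_2\ge\log^{(\kappa-1)}n$, and so on up to $r_\kappa\ge\log n$. Consequently,

$$\mu(n)/n\ge\log^{(\kappa)}n\quad\Longrightarrow\quad\text{there are at most }\kappa+1\text{ rounds.}\tag{9}$$

With the FFT there are at most two rounds. The premise of (9) always holds with $\kappa=\log^*n$.

### Bounded Demands

Suppose it is known that $D\le d$. Let $d'$ be the least power of two that is at least $\max\{d,2\}$, and multiply by the FFT. Whenever $n\ge(d')^2$, take $w=d'$ and $r=n/w$ in Step 0, and use the table of Lemma 4b.

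For such $n$, a trial in Step 0, Step 1, and a round of Step 2 each cost $O(r\mu(w))=O(n\log d')$ operations. There is only one round, because $r\ge w>\log w$. For $n<(d')^2$ the unmodified steps cost $O(n\log2n)$, which is again $O(n\log d')$. Summing over the trials gives $O(N\log(d+1))$.

### A Randomized Variant

Randomization removes the dependence on $\kappa$. We use the idea of Chan (1999): inspect subproblems in random order, and solve one only if a test shows that it improves on the best value so far.

The procedure Search$(B,\ell)$ receives a block $B$ whose length $w$ is a power of two, together with $k(\ell,B)$. It assumes that $\sigma(B)\in[\ell,\ell+w)\subseteq[-n,0)$, and it returns $\sigma(B)$.

1. If $w=1$, return $\ell$.
2. If $B$ passes at $\ell+w/2$, replace $\ell$ by $\ell+w/2$ and update $k(\ell,B)$.
3. Name the two halves of $B$ as $B'$ and $B''$ by a fair coin flip. If $B'$ passes at $\ell$, set $x:=\text{Search}(B',\ell)$. Otherwise set $x:=\ell-1$.
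4. If $x+1<\ell+w/2$ and $B''$ passes at $x+1$, return $\text{Search}(B'',\ell)$. Otherwise return $x$.

After part 2 we have $\sigma(B)\in[\ell,\ell+w/2)$. Each recursive call therefore meets its assumption, and the value returned is $\max\{\sigma(B'),\sigma(B'')\}=\sigma(B)$.

By Lemma 3, the work outside the recursive calls is at most $C\mu(w)$ for a constant $C$. Both calls are made only if $\sigma(B')<\sigma(B'')$, an event of probability at most $1/2$. The largest expected cost $T(w)$ thus satisfies $T(w)\le\frac32T(w/2)+C\mu(w)$. By (3),

$$T(n)\le C\sum_{i=0}^{\log n}(3/2)^i\mu(n/2^i)\le C\mu(n)\sum_{i\ge0}(3/4)^i=4C\mu(n).\tag{10}$$

The variant performs Step 0 and computes $k(-n,[0,n))$ from the table. It then sets $\ell:=\text{Search}([0,n),-n)$, computes $k(\ell,[0,n))$ from the table, and performs Step 3.

We collect these results.

**Theorem 1.** *Under the assumptions of Section 1, the following hold.*

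a. *The algorithm returns an optimal $(s,S)$ policy and its cost $c^*$. It reads fewer than $4N$ distinct values of $G$.*

b. *If $\mu(n)/n\ge\log^{(\kappa)}n$ for a fixed $\kappa$ and all large $n$, it takes $O(\mu(N))$ operations in the worst case. In particular, with the FFT it takes $O(N\log N)$ operations. For every regular $\mu$ it takes $O(\mu(N)\log^*N)$ operations.*

c. *If demands are known to be at most $d$, the modified algorithm takes $O(N\log(d+1))$ operations.*

d. *For every regular $\mu$, the randomized variant always returns an optimal policy and $c^*$, and it takes $O(\mu(N))$ expected operations.*

**Proof.** Correctness was shown above. The function $G$ is read only on $[-n,n]$, and $n<2N$. Part b follows from the operation count and (9), part c from the discussion of bounded demands, and part d from (10). In parts b and d, regularity gives $\mu(n)=O(\mu(N))$. ∎

OpenAI (2026) computes the discrete Fourier transform of any length $n$ deterministically in $O(n(\log n)^{1-\delta})$ operations, with $\delta=10^{-13}$. The model there has exact complex arithmetic, unrestricted coefficients, supplied roots of unity and unit-cost indexing. In that model, part b applies with $\kappa=2$ and gives $O(N(\log N)^{1-\delta})$ operations. Nothing else in this paper depends on that result.

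## 4. OPTIMIZATION, EVALUATION AND MULTIPLICATION ARE EQUIVALENT

In this section, programs may be *nonuniform*: they may use a separate subroutine, with its own real constants, for each problem size. Randomized programs must always give the correct answer. A *straight-line program* is a sequence of arithmetic operations without branching.

By (2), the cost of a policy with $S-s=q$ is

$$\varphi_q=\frac{K+\sum_{j<q}m(j)G_j}{M(q)},\qquad G_j=G(S-j).$$

This is a rational function of the $2q+1$ variables $K,G_0,\dots,G_{q-1},p_0,\dots,p_{q-1}$. We first show that this single number is as hard to compute as a whole product.

We use the theorem of Baur and Strassen (1983): if a rational function has a straight-line program of length $L$, then all its first partial derivatives can be computed together by one of length $O(L)$. We also adapt two classical devices, the reduction of squaring to reciprocals (Aho, Hopcroft and Ullman 1974, Chapter 8) and the removal of divisions by series expansion (Strassen 1973).

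**Lemma 6.** *If $\varphi_q$ has a straight-line program of length $L$, then multiplication in $\mathbb R[z]/(z^q)$ has a division-free straight-line program of length $O(L+q)$.*

**Proof.** We have

$$m(j)=\frac{\partial\varphi_q/\partial G_j}{\partial\varphi_q/\partial K},\qquad0\le j<q.$$

So all these values are computed by a program of length $O(L+q)$. Choose an input at which this program does not divide by zero, and fix $K$ and the $G_j$ at their values there. Writing $F=1-P$, we obtain a program $\Pi$ of length $O(L+q)$ that maps $F\in\mathbb R[z]/(z^q)$ to $1/F$. It runs without division by zero on a dense open set $\Omega$ of invertible series.

Consider the series with positive constant term. The maps $H\mapsto H^2$ and $H\mapsto H^{-3}$ are homeomorphisms of this set onto itself, because the truncated logarithm turns them into multiplication by $2$ and $-3$. Two dense open subsets intersect, so we can fix $H$ with $H^2\in\Omega$ and $H^{-3}\in\Omega$.

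Given a series $U$, run $\Pi$ on $H^2-tU$, where $t$ is an indeterminate, and keep each intermediate result modulo $t^3$. The coefficients of $t^0$ are real constants that do not depend on $U$, and those of the divisors are nonzero. Each operation of $\Pi$ thus becomes $O(1)$ additions, subtractions and multiplications. The output is

$$\frac1{H^2-tU}=H^{-2}+t\,UH^{-4}+t^2\,U^2H^{-6}\pmod{t^3}.$$

This gives $Y=U^2H^{-6}$. Now run $\Pi$ in the same way on $H^{-3}-tY$. The coefficient of $t$ in the output is $YH^6=U^2$.

We can therefore square any series in $O(L+q)$ operations. Products follow from $U_1U_2=\frac14[(U_1+U_2)^2-(U_1-U_2)^2]$. ∎

The next lemma shows that neither branching nor the freedom to choose the policy avoids this cost.

**Lemma 7.** *Suppose that a program does one of the following in at most $T$ expected operations:*

i. *it evaluates any policy with $S-s=q$, in every instance; or*

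ii. *it computes $c^*$ in every instance with $N=q$.*

*Then $\varphi_q$ has a straight-line program of length $T+O(q)$.*

**Proof.** Consider the open set $\Xi\subset\mathbb R^{2q+1}$ given by

$$2<K<3,\qquad0<G_0<\dots<G_{q-1}<1,\qquad0<p_j<\frac1{2q}\quad(j<q).$$

A point of $\Xi$ defines an instance as follows. Put $G(-j)=G_j$ for $0\le j<q$ and $G(y)=5$ elsewhere, and put the remaining probability on the demand $q$. The assumptions of Section 1 hold.

The numbers $m(j)$, $j<q$, are also coefficients of $1/(1-\sum_{j<q}p_jz^j)$, a series with nonnegative coefficients. Hence $M(q)\le1/(1-\sum_{j<q}p_j)<2$.

Since $c^*\le c(-1,0)<4$, we have $I(c^*)\subseteq(-q,0]$. Corollary 1 then gives $S^*=0$ and $s^*\ge-q$, so that $c^*\ge K/M(q)>1$. Therefore $I(c^*)=(-q,0]$, and

$$N=q,\qquad c^*=c(-q,0)=\varphi_q.$$

In both cases, then, the program computes $\varphi_q$ on $\Xi$, after $O(q)$ operations to form $p_q$.

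Every point of $\Xi$ has a run with at most $T$ operations. The sequence of operations in a run is determined by the outcomes of its comparisons and coin flips, so only finitely many such sequences occur. An open set is not a finite union of proper algebraic subsets. Hence one sequence is followed on a set of points that lies in no proper algebraic subset. Its arithmetic operations form a straight-line program whose output agrees with $\varphi_q$ on that set, and therefore identically. ∎

**Theorem 2.** *Let $f$ be regular. For nonuniform programs, the following statements are equivalent.*

a. *Any policy with $S-s=q$ can be evaluated in $O(f(q))$ expected operations.*

b. *An optimal policy and its cost can be found in $O(f(N))$ expected operations.*

c. *Two polynomials with $n$ coefficients can be multiplied deterministically in $O(f(n))$ operations.*

*If, in addition, $f(n)/n\ge\log^{(\kappa)}n$ for a fixed $\kappa$ and all large $n$, then they are also equivalent to the deterministic worst-case versions of a and b.*

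**Proof.** Either of a and b implies c, by Lemmas 7 and 6 with $q=2n$. Statement c implies the deterministic version of a, by (F2) and (2). It implies b by Theorem 1d, with $\mu$ a constant multiple of $f$. Under the additional condition it implies the deterministic version of b, by Theorem 1b. ∎

Thus any faster method for evaluating a single policy gives an equally fast method for finding the best one. The bounds $O(\mu(N))$ in Theorem 1 can be lowered to a smaller regular order only by improving polynomial multiplication itself.

This lower bound is relative to multiplication, and we claim no unconditional superlinear bound. It applies to programs that report $c^*$, as ours and that of Zheng and Federgruen do.

## 5. CONTINUOUS REVIEW AND DISCOUNTED COSTS

Sections 2 and 3 use only formulas (1) and (2), the assumptions on $G$ and $K$, and the conditions

$$p_j\ge0,\qquad p_0<1,\qquad\sum_jp_j\le1.$$

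In particular, the proof of Lemma 1 does not need the $p_j$ to sum to one.

In continuous review systems with compound Poisson demands, the average cost has the form (2) once $G$ and $K$ are suitably defined. The same holds for compound renewal demands when orders are placed at demand epochs (Zheng and Federgruen 1991, Section 5). Theorem 1 applies to these systems whenever the resulting $G$ satisfies the assumptions of Section 1.

For a discount factor $\alpha<1$, replace each $p_j$ by $\alpha p_j$. Then $c(s,S)/(1-\alpha)$ is the total discounted cost of the policy from a starting position at or below $s$ (Veinott and Wagner 1965). Theorem 1 holds without change for the minimization of this function.

## APPENDIX

### Relation to Earlier Algorithms

The size parameter of Zheng and Federgruen is $\Delta_1=\bar S^*-s_0$, where in our normalization

$$\bar S^*=\max\{y\ge0:G(y)\le c^*\},\qquad s_0=\max\{s<0:c(s,0)\le G(s)\}.$$

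Since $G(s_0)\ge c^*$, we have $I(c^*)\subseteq(s_0,\bar S^*]$, and so $N\le\Delta_1$.

The ratio $\Delta_1/N$ is unbounded. Take $D\equiv1$, with $G=0$ on $\{0,1\}$, $G=3K/4$ on $[-L,-1]$, and $G=2K$ elsewhere. Then $c^*=K/2$ and $N=2$, while $s_0=-L-1$ and $\Delta_1=L+2$.

| Method | Operations |
|---|---|
| Zheng and Federgruen (1991) | at most $2(\Delta_1+1)^2+2(\Delta_1+1)$ |
| Bisection on $s$, using Lemma 2 and the FFT | $O(N\log^2N)$ |
| Theorem 1b, with the FFT | $O(N\log N)$ |
| Theorem 1c, demands at most $d$ | $O(N\log(d+1))$ |
| Theorem 1d, any regular $\mu$ | $O(\mu(N))$ expected |

Zheng and Federgruen divide their count by the $(\Delta_1+1)^2+1$ operations that the renewal recursion needs for one policy, and obtain a ratio of at most 2.4. For our algorithm the same ratio is $O(\log\Delta_1/\Delta_1)$, which tends to zero. Theorem 2 supplies the comparison with all other evaluation methods. Theorem 1c extends the linear complexity that Federgruen and Zheng (1992) obtain for unit demands to every fixed bound on the demand.

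These comparisons are asymptotic and, like those of Zheng and Federgruen, count exact arithmetic operations. We have not analyzed rounding errors or run numerical experiments. For search ranges of fewer than a hundred positions, as in their test problems, their simpler method may well be faster.
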